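# An NP-Complete Language in the IO Hierarchy, and the Limits of Context/Substructure Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a fixed second-order ACG, with λ-terms that copy and delete higher-order arguments, whose language is NP-complete and lies in Damm's IO hierarchy. We also prove, with no complexity assumption, that this grammar generates arbitrarily large trees $T$ with at least $2^{|T|^{\epsilon}}$ decompositions into a context and a substructure, no two of which can exchange their parts and still yield $T$. Here $\epsilon>0$ is a constant.

## 1 Introduction

A distributional learner cuts its examples into contexts and substructures. When grammars may copy, one example can contain exponentially many of each. Kanazawa and Yoshinaka [13] examined this difficulty for *almost linear* second-order abstract categorial grammars (ACGs), which copy only values of atomic type. They obtained learners by bounding the copying on one of the two sides. Related restrictions appear in [2,3].

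Their learners also need to parse each example with the current conjecture. Here the exponential number of decompositions does no harm. For a fixed almost linear grammar, all derivations of a tree fit into a shared forest of polynomial size, and membership is in LOGCFL [12]. The same complexity bound was known earlier for IO macro grammars [1] and attribute grammars [5]. So the many decompositions of a tree fall into polynomially many groups, and within a group their parts are interchangeable.

Is this due to almost linearity, or does it hold for every grammar with a local set of derivation trees? The natural setting for the question is the class of second-order ACGs with arbitrary simply typed λ-terms. Their membership problem is the problem of generating from logical forms in Montague grammar, and it is decidable [15,17]. Their languages include the *IO hierarchy* of Engelfriet and Schmidt [8] and Damm [4]. Every language in that hierarchy is in NP and in deterministic linear space [6]. To our knowledge, no NP-hard language was known in the hierarchy, or for any second-order ACG.

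The situation is different for call-by-name (OI) grammars, where Rounds [16] found an NP-complete language at the first level. Inaba and Maneth [11] proved NP-completeness of translation membership for OI macro tree transducers, and for compositions of two nondeterministic IO ones. These constructions let every copy of an argument make its own nondeterministic choice. In a second-order ACG, each choice is made once, before any copying. The difference is real: compositions of deterministic macro tree transducers, whose output languages include the IO hierarchy, cannot even produce all output languages of nondeterministic two-way string transducers [7].

We show that parsing is nevertheless NP-complete for one fixed second-order ACG, whose language is on the sixth level of the IO hierarchy (Theorem 1). The same grammar has trees whose exponentially many decompositions cannot be grouped at all (Theorem 2). Thus, beyond almost linear grammars, the failure of enumerability can be an essential obstacle.

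The main task is to store $n$ bits in a substructure so that a context can read any one of them, while all strings involved have length polynomial in $n$. We do this in three steps.

1. Polynomials on Church numerals provide a small table of numbers.
2. The entries of the table act as switches that select between two strings.
3. A combinatorial construction detects whether $t$ given switches are all off, using strings of length $t^{O(t)}$. This lets a substructure compare two addresses with $t$ digits.

The third step is related to independent systems of word equations. Karhumäki and Plandowski [14] built such systems by indexing equations with tuples of a fixed length, and by using variables that commute with a periodic word. We borrow both ideas, but we need tuples of unbounded length and a bound on the length of the words. The definability of polynomials on Church numerals is classical [18].

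## 2 Typed Lambda Terms and Nonlinear ACGs

### 2.1 Second-Order ACGs and the IO Hierarchy

We use the notation of [13], without the requirement of almost linearity. A tree-generating *second-order ACG* [10] is a tuple $\mathscr G=(\Sigma,\Delta,\mathcal H,\mathscr I)$, where:

- $\Sigma$ is a signature whose constants have types $p_1\to\dots\to p_k\to p$, with $p_i$ and $p$ atomic;
- $\Delta$ is a tree signature with the single atomic type $o$;
- $\mathcal H$ maps atomic types of $\Sigma$ to types over $o$, and constants to closed λ-terms over $\Delta$ of the corresponding types;
- $\mathscr I$ is a set of atomic types that $\mathcal H$ maps to $o$.

Write $|M|_\beta$ for the normal form of $M$. The set $\mathcal S(\mathscr G,p)$ of *substructures* consists of the terms $|\mathcal H(X)|_\beta$, where $X$ is a closed normal term of type $p$ over $\Sigma$. The set $\mathcal C(\mathscr G,p)$ of *contexts* is obtained in the same way from the closed linear terms of type $p\to s$, with $s\in\mathscr I$. The language is $\mathcal O(\mathscr G)=\bigcup_{s\in\mathscr I}\mathcal S(\mathscr G,s)$. If $X$ has a type in $\mathscr I$ and $|\mathcal H(X)|_\beta=T$, we call $X$ a *derivation tree* of $T$.

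Our tree signature has unary constants, called letters, and one nullary constant $e$. A string $\gamma_1\cdots\gamma_m$ is identified with the term $\lambda x.\gamma_1(\cdots(\gamma_m x))$ of type $\sigma=o\to o$. When we speak of languages, it is identified with the tree $\gamma_1(\cdots(\gamma_m e))$. Equality of λ-terms is βη-equality.

The only *derived type* of level 0 is $o$. A derived type of level $k+1$ has the form $(\alpha_1,\dots,\alpha_m)\to\alpha$, where $m\ge0$ and $\alpha_1,\dots,\alpha_m,\alpha$ have level $k$. We read such a type as a simple type by currying, so empty parameter lists can be used to raise the level of a type.

Call a closed term *layered* if it has a derived type and the form $\lambda\vec y_k\dots\lambda\vec y_1.t$, where $t$ has type $o$ and is built by application to complete parameter lists from constants, the parameters, and smaller closed layered terms. We use two standard facts.

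- The IO tree languages of level $k$ are the images of recognizable sets of trees over the $k$th derived alphabet under $k$ YIELD mappings, and every layered term of level at most $k$ is denoted by such a tree [4,8]. Hence a second-order ACG whose constants are realized by layered terms of level at most $k$ generates an IO tree language of level $k$. Level 1 consists of the IO context-free tree languages.
- Every YIELD mapping is computed by a total deterministic macro tree transducer [9].

### 2.2 Programs with Choice

Our abstract signature $\Sigma$ has five atomic types. Its closed terms of atomic type are called *expressions*.

| Type | Name | Expressions |
|---|---|---|
| $\mathsf n$ | numerals $N$ | $\mathsf{one}$, $\mathsf{dbl}(N)$ |
| $\mathsf p$ | polynomials $P$ | $\mathsf{unit}$, $\mathsf{mul}_j(P)$ for $1\le j\le4$, $\mathsf{sum}(P,P)$ |
| $\mathsf w$ | patterns $W$ | $\mathsf a$, $\mathsf b$, $\mathsf{cat}(W,W)$, $\mathsf{pow}(N,N,N,N,W)$, $\mathsf{or}_1(W,W)$, $\mathsf{or}_2(W,W)$ |
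| $\mathsf q$ | tests $Q$ | $\mathsf a'$, $\mathsf b'$, $\mathsf{cat}'(Q,Q)$, $\mathsf{ask}(P)$, $\mathsf{or}'_1(Q,Q)$, $\mathsf{or}'_2(Q,Q)$ |
| $\mathsf s$ | programs | $\mathsf{run}(W,Q)$ |

**Definition 1.** The *value* of a numeral is a positive integer:
$$[\![\mathsf{one}]\!]=1,\qquad [\![\mathsf{dbl}(N)]\!]=2[\![N]\!].$$
The value of a polynomial expression is a nonzero element of $\mathbb N[z_1,\dots,z_4]$:
$$[\![\mathsf{unit}]\!]=1,\quad [\![\mathsf{mul}_j(P)]\!]=z_j[\![P]\!],\quad [\![\mathsf{sum}(P,P')]\!]=[\![P]\!]+[\![P']\!].$$
A pattern $W$ has a value $[\![W]\!]_f\in\{a,b\}^+$ for each such polynomial $f$. A test $Q$ has a value $[\![Q]\!]_W\in\{a,b\}^+$ for each pattern $W$. In both cases the constants $\mathsf a,\mathsf b,\mathsf{cat}$, and their primed versions, denote the letters $a,b$ and concatenation. The constants $\mathsf{or}_i$ and $\mathsf{or}'_i$ return the value of their $i$th argument. The remaining clauses are
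$$
\begin{aligned}
{}[\![\mathsf{pow}(N_1,\dots,N_4,W)]\!]_f&=([\![W]\!]_f)^{f([\![N_1]\!],\dots,[\![N_4]\!])},\\
[\![\mathsf{ask}(P)]\!]_W&=[\![W]\!]_{[\![P]\!]},\\
[\![\mathsf{run}(W,Q)]\!]&=[\![Q]\!]_W .
\end{aligned}
$$

We write $\mathsf{cat}$ and $\mathsf{cat}'$ as juxtaposition, and $W^m$ for the concatenation of $m$ copies of $W$. A string over $\{a,b\}$ also stands for a pattern or test that spells it out.

An *outline* is an expression from which the subscripts of $\mathsf{or}$ and $\mathsf{or}'$ have been erased. Its *resolutions* are the expressions obtained by supplying subscripts. Give each constant $c$ a new letter $\underline c\notin\{a,b\}$, with one common letter for $\mathsf{or}_1,\mathsf{or}_2$ and another for $\mathsf{or}'_1,\mathsf{or}'_2$. The *description* $\mathrm{ds}(X)$ of an expression or outline $X$ is its prefix notation in these letters. A description determines the outline and hides the subscripts.

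**Definition 2.** $L=\{\,\mathrm{ds}(X)\,[\![X]\!]\mid X\text{ is a program}\,\}$.

*Example 1.* Let $W=\mathsf{pow}(\mathsf{dbl}(\mathsf{one}),\mathsf{one},\mathsf{one},\mathsf{one},\mathsf{or}(\mathsf a,\mathsf b))$ and $Q=\mathsf{ask}(\mathsf{unit})\,\mathsf{ask}(\mathsf{mul}_1(\mathsf{unit}))$. The two resolutions of $\mathsf{run}(W,Q)$ have values $aaa$ and $bbb$. The value $abb$ is impossible, since both occurrences of $\mathsf{ask}$ consult the same resolution of $W$.

**Lemma 1.** *$L$ is in NP.*

*Proof.* Split the input into the description of a program outline and a string $u\in\{a,b\}^+$, rejecting if this is impossible. Guess a resolution $X$, and discard the unselected arguments of $\mathsf{or}$ and $\mathsf{or}'$. Let $n$ be the input length. Numerals have values at most $2^n$, and polynomials have degree and coefficient sum at most $n$. So the length of $[\![X]\!]$ has polynomially many bits and can be computed in polynomial time.

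Reject if this length is not $|u|$. Otherwise evaluate $X$ directly and compare the result with $u$. All exponents are positive, so every intermediate string is a factor of $[\![X]\!]$ and has length at most $|u|$. ∎

### 2.3 The Grammar

Each substructure has to supply both a description and a value. A flag of type $\delta=o\to o\to o$ selects between them. The two flags are $\mathsf{fst}=\lambda xy.x$ and $\mathsf{snd}=\lambda xy.y$. Put $\mathscr I=\{\mathsf s\}$, $\mathcal H(\mathsf s)=o$, and
$$
\begin{aligned}
\mathcal H(\mathsf n)&=\nu=\delta\to\sigma\to\sigma, &
\mathcal H(\mathsf p)&=\pi=\nu\to\nu\to\nu\to\nu\to\nu,\\
\mathcal H(\mathsf w)&=\omega=\pi\to\delta\to\sigma, &
\mathcal H(\mathsf q)&=\kappa=\omega\to\delta\to\sigma .
\end{aligned}
$$
For $\alpha\in\{\sigma,\nu,\pi,\omega\}$, let $I_\alpha$ be the term of type $\alpha$ that returns its last argument, which has type $o$. For a term $v$ of type $\nu$, $\pi$, $\omega$ or $\kappa$, define $v^\sharp$, of type $\sigma$, to be respectively
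$$v\,\mathsf{fst}\,I_\sigma,\qquad v\,I_\nu I_\nu I_\nu I_\nu\,\mathsf{fst}\,I_\sigma,\qquad v\,I_\pi\,\mathsf{fst},\qquad v\,I_\omega\,\mathsf{fst}.$$

A constant $c\ne\mathsf{run}$ with $k$ arguments is realized by
$$\mathcal H(c)=\lambda v_1\dots v_k.\,\lambda\vec y.\,\lambda x.\;h\,\big(\underline c\,(v_1^\sharp(\cdots(v_k^\sharp x)))\big)\,E_c .$$
The parameters $\vec y$ and the term $E_c$ are given in the following table. The variables $h,y,z_j,f,m$ have types $\delta,\sigma,\nu,\pi,\omega$, respectively, and $\vec z=z_1z_2z_3z_4$.

| $c$ | $\vec y$ | $E_c$ |
|---|---|---|
| $\mathsf{one}$ | $h\,y$ | $y\,x$ |
| $\mathsf{dbl}$ | $h\,y$ | $v_1\,\mathsf{snd}\,y\,(v_1\,\mathsf{snd}\,y\,x)$ |
| $\mathsf{unit}$ | $\vec z\,h\,y$ | $y\,x$ |
| $\mathsf{mul}_j$ | $\vec z\,h\,y$ | $z_j\,\mathsf{snd}\,(v_1\vec z\,\mathsf{snd}\,y)\,x$ |
| $\mathsf{sum}$ | $\vec z\,h\,y$ | $v_1\vec z\,\mathsf{snd}\,y\,(v_2\vec z\,\mathsf{snd}\,y\,x)$ |
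| $\mathsf a$; $\mathsf b$ | $f\,h$ | $a\,x$; $b\,x$ |
| $\mathsf{cat}$ | $f\,h$ | $v_1f\,\mathsf{snd}\,(v_2f\,\mathsf{snd}\,x)$ |
| $\mathsf{pow}$ | $f\,h$ | $f\,v_1v_2v_3v_4\,\mathsf{snd}\,(v_5f\,\mathsf{snd})\,x$ |
| $\mathsf{or}_i$ | $f\,h$ | $v_if\,\mathsf{snd}\,x$ |
| $\mathsf a'$; $\mathsf b'$ | $m\,h$ | $a\,x$; $b\,x$ |
| $\mathsf{cat}'$ | $m\,h$ | $v_1m\,\mathsf{snd}\,(v_2m\,\mathsf{snd}\,x)$ |
| $\mathsf{ask}$ | $m\,h$ | $m\,v_1\,\mathsf{snd}\,x$ |
| $\mathsf{or}'_i$ | $m\,h$ | $v_im\,\mathsf{snd}\,x$ |

Finally,
$$\mathcal H(\mathsf{run})=\lambda v_1v_2.\;\underline{\mathsf{run}}\,\big(v_1^\sharp(v_2^\sharp(v_2\,v_1\,\mathsf{snd}\,e))\big).$$
From now on, $\mathscr G$ denotes this grammar.

**Lemma 2.** *For every program $X$, $|\mathcal H(X)|_\beta=\mathrm{ds}(X)[\![X]\!]$. Hence $\mathcal O(\mathscr G)=L$.*

*Proof.* The flag $\mathsf{fst}$ discards $E_c$. By induction, $\mathcal H(X)^\sharp=\mathrm{ds}(X)$ for every expression $X$ other than a program.

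For values, we define what it means for a closed term to *represent* something.

- $Z:\nu$ represents a number $n$ if $Z\,\mathsf{snd}\,u=u^n$ for all strings $u$.
- $F:\pi$ represents a polynomial $f$ if $FZ_1\dots Z_4$ represents $f(n_1,\dots,n_4)$ whenever each $Z_j$ represents $n_j$.
- $M:\omega$ represents a pattern $W$ if $MF\,\mathsf{snd}=[\![W]\!]_f$ whenever $F$ represents $f$.
- $K:\kappa$ represents a test $Q$ if $KM\,\mathsf{snd}=[\![Q]\!]_W$ whenever $M$ represents $W$.

By induction on expressions, $\mathcal H(N)$ represents $[\![N]\!]$, $\mathcal H(P)$ represents $[\![P]\!]$, $\mathcal H(W)$ represents $W$, and $\mathcal H(Q)$ represents $Q$. Indeed, the flag $\mathsf{snd}$ selects $E_c$, and each $E_c$ transcribes the corresponding clause of Definition 1. For instance, $E_{\mathsf{mul}_j}$ turns $u$ into $(u^{f(\vec n)})^{n_j}$, and $E_{\mathsf{pow}}$ raises $[\![W]\!]_f$ to the power $f([\![N_1]\!],\dots,[\![N_4]\!])$. The definition of $\mathcal H(\mathsf{run})$ now gives the claim. ∎

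**Lemma 3.** *$L$ is an IO tree language of level 6.*

*Proof.* The types $\sigma$ and $\delta$ have level 1. We read the other types as
$$\nu=(\delta,\sigma)\to\sigma,\qquad \pi=(\nu,\nu,\nu,\nu)\to\nu,$$
$$\omega=(\pi)\to()\to(\delta)\to\sigma,\qquad \kappa=(\omega)\to()\to()\to(\delta)\to\sigma .$$
These have levels 2, 3, 4 and 5. The flags and the terms $I_\alpha$ are layered. They are the only λ-abstracts occurring inside the body of any $\mathcal H(c)$, and every application in such a body supplies complete parameter lists. Raise the types of the $v_i$ and of the result to level 5 with empty lists. Then each $\mathcal H(c)$ is a layered term of level 6. ∎

## 3 Extraction of Bits from Substructures

No pattern in this section contains $\mathsf{or}$. Our goal is Lemma 7, which gives patterns and polynomials that recognize one another.

### 3.1 Tables of Numbers

Let $g\ge2$. The elements of $\mathcal A=\{0,\dots,g-1\}^4$ are called *addresses*, and a *table* is a function $\theta:\mathcal A\to\{1,3\}$. For $\alpha\in\mathcal A$, put $\vec n_\alpha=(64^{2\alpha_1},\dots,64^{2\alpha_4})$.

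**Lemma 4.** *There are integers $V\ge2$ and $m_\alpha\ge1$ for $\alpha\in\mathcal A$, and for each table $\theta$ a nonzero polynomial $f_\theta\in\mathbb N[z_1,\dots,z_4]$, such that*
$$m_\alpha\, f_\theta(\vec n_\alpha)=V\,\theta(\alpha)\qquad\text{for all }\alpha\in\mathcal A .$$
*The numbers $V$ and $m_\alpha$ do not depend on $\theta$ and are at most $2^{O(g^3)}$. These numbers, and an expression with value $f_\theta$, can be computed in time $2^{O(g^3)}$.*

*Proof.* Let $K$ be the $g\times g$ matrix with entries $64^{-(i-j)^2}$. Its fourth Kronecker power $K^{\otimes4}$ has entries $64^{-\|\alpha-\gamma\|^2}$, where $\|\cdot\|$ is the Euclidean norm. The row sums of $K$ are at most $1+2/63$. Therefore $K^{\otimes4}=I+E$, where the maximum row-sum norm of $E$ is at most $(65/63)^4-1<1/5$.

It follows that $K^{\otimes4}$, and hence $K$, is invertible. By the Neumann series, the vector $\xi=(K^{\otimes4})^{-1}\theta$ satisfies
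$$\|\xi-\theta\|_\infty\le\frac{1/5}{1-1/5}\cdot3=\frac34 .$$
In particular, $0<\xi_\gamma<4$ for every $\gamma\in\mathcal A$.

The matrix $64^{g^2}K$ has integer entries. Let $D$ be the absolute value of its determinant, so that $1\le D\le g!\,64^{g^3}$. By Cramer's rule, $DK^{-1}$ is an integer matrix. Since $(K^{\otimes4})^{-1}=(K^{-1})^{\otimes4}$, the numbers $D^4\xi_\gamma$ are positive integers. With $\rho=4g^2$, define
$$f_\theta=\sum_{\gamma\in\mathcal A}D^4\xi_\gamma\,64^{\rho-\|\gamma\|^2}z_1^{\gamma_1}\cdots z_4^{\gamma_4},\qquad m_\alpha=64^{\rho-\|\alpha\|^2},\qquad V=D^4\,64^{2\rho}.$$
Then
$$m_\alpha f_\theta(\vec n_\alpha)=V\sum_\gamma\xi_\gamma\,64^{-\|\alpha\|^2-\|\gamma\|^2+2\alpha\cdot\gamma}=V\,(K^{\otimes4}\xi)_\alpha=V\theta(\alpha).$$
The polynomial has degree less than $4g$ and coefficient sum $2^{O(g^3)}$. We write it as a sum of monomials, with repetitions. ∎

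The components of $\vec n_\alpha$ are values of numerals $N_1,\dots,N_4$ of size $O(g)$. For a pattern $W$, put $W^{[\alpha]}=\mathsf{pow}(N_1,\dots,N_4,W^{m_\alpha})$. Lemma 4 gives
$$[\![W^{[\alpha]}]\!]_{f_\theta}=([\![W]\!]_{f_\theta})^{V\theta(\alpha)}. \tag{1}$$

### 3.2 Switches between Strings

A *switch* is a pair $(\alpha,\bar\alpha)$ of distinct addresses. A table $\theta$ *sets it to 0* if $(\theta(\alpha),\theta(\bar\alpha))=(1,3)$, and *sets it to 1* if $(\theta(\alpha),\theta(\bar\alpha))=(3,1)$. Define
$$B_0=a^Vb\,a^{3V},\qquad B_1=a^{3V}b\,a^V,\qquad \eta(i)=B_i\,B_0^{4V-1}\quad(i=0,1).$$
The strings $\eta(0)$ and $\eta(1)$ are distinct and equally long. So $\eta$ extends to an injective morphism from $\{0,1\}^*$ to $\{a,b\}^*$.

**Lemma 5.** *Let a switch be given, together with strings $u_0,u_1\in\{0,1\}^+$, one of which is twice as long as the other. There is a pattern whose value at $f_\theta$ is $\eta(u_\beta)$ whenever $\theta$ sets the switch to $\beta$. It can be constructed in time $\min(|u_0|,|u_1|)\cdot2^{O(g^3)}$.*

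*Proof.* Exchanging $\alpha$ and $\bar\alpha$ reverses the setting, so we may assume $|u_1|=2|u_0|$. By concatenation, it suffices to treat $u_0=i$ and $u_1=jk$, where $i,j,k\in\{0,1\}$.

By (1), the pattern $a^{[\alpha]}\,b\,a^{[\bar\alpha]}$ has value $B_\beta$, and $a^{[\bar\alpha]}\,b\,a^{[\alpha]}$ has value $B_{1-\beta}$. The strings $B_0$ and $B_1$ can also be spelled out. Thus for all $i_0,i_1\in\{0,1\}$ there is a pattern $Y(i_0,i_1)$ with value $B_{i_\beta}$.

The pattern $Z=B_0^{[\alpha]}B_0^{V-1}$ has value $B_0^{2V-1}$ if $\beta=0$, and $B_0^{4V-1}$ if $\beta=1$. Hence the pattern $Y(i,j)\,Z\,Y(0,k)\,Z$ has value
$$
\begin{aligned}
B_i\,B_0^{2V-1}B_0\,B_0^{2V-1}&=\eta(i)&&\text{if }\beta=0,\\
B_j\,B_0^{4V-1}B_k\,B_0^{4V-1}&=\eta(jk)&&\text{if }\beta=1 .
\end{aligned}
$$
Its size is $2^{O(g^3)}$. ∎

### 3.3 Counting by Concatenation

One could combine $t$ table entries by multiplying them, but this would cost a factor $V^t$, which is too much. We combine switches by concatenation alone, so that the cost of the encoding $\eta$ is paid only once.

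A *template* is a sequence of items. An item is either a letter 0 or 1, or a triple $\langle i;u_0,u_1\rangle$, where $1\le i\le t$ and $u_0,u_1$ are as in Lemma 5. The *value* of a template at $(\beta_1,\dots,\beta_t)\in\{0,1\}^t$ is the string obtained by replacing each triple $\langle i;u_0,u_1\rangle$ with $u_{\beta_i}$.

Define strings $c_s$ and $d_s$ by $c_0=0$, $d_0=1$, and
$$c_{s+1}=c_s^{\,8s+1}\,d_s\,c_s^{\,8s+2},\qquad d_{s+1}=c_s^{\,8s+2}\,d_s\,c_s^{\,8s+1}.$$
By induction, $c_s$ and $d_s$ are distinct and have the same length $\ell_s$. We have $\ell_{s+1}=(16s+4)\ell_s$, so $\ell_t\le(16t)^t$.

**Lemma 6.** *For $0\le k\le s\le t$, there is a template $G_{s,k}$ whose value is $d_s$ if $\beta_1+\dots+\beta_s=k$, and $c_s$ otherwise. These templates can be constructed in time polynomial in $\ell_t$.*

*Proof.* Let $G_{0,0}$ be the letter 1. Suppose that $G_{s,0},\dots,G_{s,s}$ have been constructed, where $s<t$. Write $c=c_s$ and $d=d_s$, and put
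$$X_i=\langle i;c,cc\rangle,\qquad \bar X_i=\langle i;cc,c\rangle .$$
These items have values $c^{1+\beta_i}$ and $c^{2-\beta_i}$.

Fix $k$ with $0\le k\le s+1$. For $0\le j\le s$, define
$$
U_j=\begin{cases}
\bar X_{s+1}\,G_{s,j}\,X_{s+1}&\text{if }j=k,\\
X_{s+1}\,G_{s,j}\,\bar X_{s+1}&\text{if }j=k-1,\\
c\;G_{s,j}\;cc&\text{otherwise.}
\end{cases}
$$
In every case, $U_j$ places $c^{1+\varepsilon_j}$ before the value of $G_{s,j}$ and $c^{2-\varepsilon_j}$ after it, where $\varepsilon_j=1$ if $j+\beta_{s+1}=k$, and $\varepsilon_j=0$ otherwise. Now put
$$G_{s+1,k}=(\bar X_1\cdots\bar X_s)^4\;U_0U_1\cdots U_s\;(X_1\cdots X_s)^4 .$$

Let $p=\beta_1+\dots+\beta_s$. By the induction hypothesis, $U_j$ has value $c^4$ for $j\ne p$, and $U_p$ has value $c^{1+\varepsilon_p}d\,c^{2-\varepsilon_p}$. The value of $G_{s+1,k}$ is therefore
$$c^{4(2s-p)}\cdot c^{4p}\cdot c^{1+\varepsilon_p}\,d\,c^{2-\varepsilon_p}\cdot c^{4(s-p)}\cdot c^{4(s+p)}=c^{8s+1+\varepsilon_p}\,d\,c^{8s+2-\varepsilon_p}.$$
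This is $d_{s+1}$ if $p+\beta_{s+1}=k$, and $c_{s+1}$ otherwise.

Each item contributes at least half of its larger string to the value, so $G_{s,k}$ has total size $O(\ell_s\log(t+1))$. There are $O(t^2)$ templates, and the time bound follows. ∎

The two outer factors of $G_{s+1,k}$ are the point of the construction. They move the one exceptional factor $U_p$ to a position that does not depend on $p$. So only two values remain, and the step can be repeated.

*Example 2.* We have $c_1=0100$ and $d_1=0010$. The template $G_{1,0}=\langle1;00,0\rangle\,1\,\langle1;0,00\rangle$ has value $d_1$ if $\beta_1=0$, and $c_1$ if $\beta_1=1$.

### 3.4 Comparing Indices

**Lemma 7.** *Given $n\ge1$, one can compute the following in time polynomial in $n$: distinct strings $R,R'\in\{a,b\}^+$ of equal length, patterns $W_1,\dots,W_n$ without $\mathsf{or}$, and polynomial expressions $P_1,\dots,P_n$, such that*
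$$[\![W_i]\!]_{[\![P_j]\!]}=\begin{cases}R'&\text{if }i=j,\\ R&\text{if }i\ne j.\end{cases}$$

*Proof.* Let $r\ge2$ be least with $r^{8r^3}\ge n$. Put $g=2r$ and $t=g^3=8r^3$. For $r\ge3$ we have $r^3\log r\le6(r-1)^3\log(r-1)$. By the minimality of $r$, this gives
$$n\le r^t\le\max(2^{64},n^6).$$
Both $2^{O(g^3)}=2^{O(t)}$ and $\ell_t\le(128r^3)^t\le r^{10t}$ are therefore polynomial in $n$.

There are $g^4=2tr$ addresses. Group them into $tr$ disjoint switches, indexed by the pairs $(l,y)\in\{1,\dots,t\}\times\{1,\dots,r\}$. Choose distinct vectors $x^1,\dots,x^n\in\{1,\dots,r\}^t$.

Let $\theta_j$ be the table that sets switch $(l,y)$ to 0 if $y=x^j_l$, and to 1 otherwise. Let $P_j$ be the expression for $f_{\theta_j}$ given by Lemma 4.

To obtain $W_i$, start from the template $G_{t,0}$. Replace each item that is a letter by its image under $\eta$. Replace each triple $\langle l;u_0,u_1\rangle$ by the pattern of Lemma 5 for $u_0,u_1$ and the switch $(l,x^i_l)$. This takes time polynomial in $\ell_t\cdot2^{O(g^3)}$.

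The value of $W_i$ at $f_{\theta_j}$ is the image under $\eta$ of the value of $G_{t,0}$ at $(\beta_1,\dots,\beta_t)$, where $\beta_l=0$ exactly when $x^i_l=x^j_l$. The sum of these bits is 0 exactly when $i=j$. By Lemma 6, we may take $R=\eta(c_t)$ and $R'=\eta(d_t)$. ∎

## 4 Parsing and Enumeration beyond Almost Linear ACGs

### 4.1 The Membership Problem

Let $\varphi$ be a propositional formula in conjunctive normal form, with $n\ge1$ variables and $m\ge1$ nonempty clauses. Write $(i,1)$ for the $i$th variable and $(i,0)$ for its negation. Apply Lemma 7 with one index for each of the $2n$ literals. This gives $R$, $R'$, patterns $W_{i,\beta}$ and polynomial expressions $P_{i,\beta}$.

Define a pattern outline $M$ and tests $A_{i,\beta}$ by
$$M=\mathsf{or}(W_{1,0},W_{1,1})\cdots\mathsf{or}(W_{n,0},W_{n,1}),\qquad A_{i,\beta}=R^{\,n-i}\;\mathsf{ask}(P_{i,\beta})\;R^{\,i-1}.$$
Empty factors are omitted. The resolutions of $M$ are the patterns $M_\alpha$, for $\alpha\in\{0,1\}^n$, where $M_\alpha$ selects $W_{i,\alpha_i}$ in its $i$th factor.

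For each clause, combine the tests $A_{i,\beta}$ of its literals by nested occurrences of $\mathsf{or}'$. Let $Q_\varphi$ be the concatenation of these $m$ outlines, and put
$$T_\varphi=\mathrm{ds}(\mathsf{run}(M,Q_\varphi))\;\big(R^{\,n-1}R'R^{\,n-1}\big)^m .$$
By Lemma 7, $T_\varphi$ can be computed from $\varphi$ in polynomial time.

**Lemma 8.** *The derivation trees of $T_\varphi$ are exactly the programs $\mathsf{run}(M_\alpha,Q)$ in which $Q$ is a resolution of $Q_\varphi$ that selects, from every clause, a literal that is true under $\alpha$.*

*Proof.* A description determines its outline. By Lemma 2, the derivation trees of $T_\varphi$ are thus the resolutions $\mathsf{run}(M_\alpha,Q)$ of $\mathsf{run}(M,Q_\varphi)$ with value $(R^{n-1}R'R^{n-1})^m$.

By Lemma 7, the value of $M_\alpha$ at $[\![P_{i,\beta}]\!]$ is $R^{i-1}X R^{n-i}$, where $X=R'$ if $\alpha_i=\beta$, and $X=R$ otherwise. Hence
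$$[\![A_{i,\beta}]\!]_{M_\alpha}=R^{\,n-1}X R^{\,n-1}.$$
The value of $\mathsf{run}(M_\alpha,Q)$ is a concatenation of $m$ such strings, one for each selected literal. Since $R$ and $R'$ are distinct and equally long, it is the required string exactly when $X=R'$ in all $m$ of them. ∎

**Theorem 1.** *The language of the fixed second-order ACG $\mathscr G$ is NP-complete under polynomial-time many-one reductions. It is an IO tree language of level 6. In particular, it is the image of a regular tree language under a composition of total deterministic macro tree transducers.*

*Proof.* By Lemmas 1 and 2, $\mathcal O(\mathscr G)=L$ is in NP. By Lemma 8, $T_\varphi\in L$ if and only if $\varphi$ is satisfiable. The remaining assertions follow from Lemma 3 and the facts recalled in Sect. 2.1. ∎

Together with the upper bound of [6], this determines the worst-case complexity of membership for a fixed language of the IO hierarchy. Unless P = NP, it also rules out polynomial-time generation from logical forms for arbitrary fixed Montague-style grammars with context-free derivations.

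### 4.2 Contexts and Substructures That Cannot Be Grouped

The next result needs no complexity assumption.

**Theorem 2.** *There is a constant $\epsilon>0$ with the following property. For every $n\ge2$, there is a tree $T_n\in\mathcal O(\mathscr G)$ with $|T_n|^\epsilon\le n$, together with contexts $C_\alpha\in\mathcal C(\mathscr G,\mathsf w)$ and substructures $S_\alpha\in\mathcal S(\mathscr G,\mathsf w)$, for $\alpha\in\{0,1\}^n$, such that:*

*(i) $|C_\alpha S_\gamma|_\beta=T_n$ if and only if $\alpha=\gamma$.*

*(ii) $S_\alpha$ is the only element of $\mathcal S(\mathscr G,\mathsf w)$ that $C_\alpha$ maps to $T_n$, and $C_\alpha$ is the only element of $\mathcal C(\mathscr G,\mathsf w)$ that maps $S_\alpha$ to $T_n$.*

*(iii) Every nondeterministic finite tree automaton that accepts exactly the derivation trees of $T_n$ has at least $2^n$ states.*

*Proof.* Let $\varphi$ have the $n$ clauses $(i,0)\vee(i,1)$, and put $T_n=T_\varphi$. The size of $T_n$ is polynomial in $n$, which gives $\epsilon$. Let $Q_\alpha$ be the resolution of $Q_\varphi$ that selects $(i,\alpha_i)$ from the $i$th clause. By Lemma 8, the derivation trees of $T_n$ are exactly the $2^n$ programs $\mathsf{run}(M_\alpha,Q_\alpha)$. Put
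$$S_\alpha=|\mathcal H(M_\alpha)|_\beta,\qquad C_\alpha=|\mathcal H(\lambda v.\mathsf{run}(v,Q_\alpha))|_\beta .$$
Then (i) is immediate.

For (ii), suppose that $C_\alpha$ maps $|\mathcal H(W)|_\beta$ to $T_n$. Then $\mathsf{run}(W,Q_\alpha)$ is a derivation tree of $T_n$, so $W=M_\alpha$. Conversely, suppose that a context of $\mathscr G$ maps $S_\alpha$ to $T_n$. Inserting $M_\alpha$ into the underlying abstract term gives some $\mathsf{run}(M_\gamma,Q_\gamma)$. Tests contain no patterns, and $M_\alpha$ has the same size as $M_\gamma$. So $M_\alpha$ is the whole first argument, $\gamma=\alpha$, and the context is $C_\alpha$.

For (iii), we use the usual fooling-set argument. Choose an accepting run on each $\mathsf{run}(M_\alpha,Q_\alpha)$. If the runs for two different vectors $\alpha$ and $\gamma$ had the same state at the root of the first argument, the automaton would accept $\mathsf{run}(M_\gamma,Q_\alpha)$. This contradicts (i). ∎

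We close with the consequences for distributional learning. A grammar like $\mathscr G$ belongs to a class with fixed object types, fixed arities and fixed rule size. For almost linear grammars, fixing such parameters makes parsing polynomial, and the learners of [13] depend on this. By Theorem 1, unless P = NP, no hypothesis space with polynomial-time membership contains any representation of $L$. By Theorem 2(ii), any selection of substructures of $\mathscr G$ that retains a partner for every context of $\mathscr G$ contained in $T_n$ has at least $2^{|T_n|^\epsilon}$ elements. The same holds with the two sides exchanged.

The grammar $\mathscr G$ deletes arguments as well as copying them, and we do not claim that level 6 is the lowest level with an NP-complete language.
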